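\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\begin{document}

\title{A Short Proof of a Corrected Criterion for Switching Event-Triggered Control of Nonlinear Parabolic PDE Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the matrix-inequality criterion of Sun, Zhang, Wu and Zhang for switching event-triggered control of parabolic partial differential equation (PDE) systems with a Galerkin/neural-network model. As printed, the criterion is false. We correct it by relocating one term and by requiring one off-diagonal block of the Lyapunov matrix to be symmetric and negative semidefinite. The corrected criterion is then proved by integrating its inequalities over intervals no longer than the waiting time. One estimate gives ultimate boundedness, exponential stability without disturbance, and $H_\infty$ performance of the slow system, wherever the bound on the network error holds. Under Lipschitz-type coupling bounds, and when the remaining modes are sufficiently fast, one use of Young's inequality extends these conclusions to the PDE system with the same attenuation level. Finally, two unstable scalar examples show that neither correction can be omitted.
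\end{abstract}

\begin{IEEEkeywords}
Event-triggered control, parabolic PDE systems, Galerkin method, ultimate boundedness, matrix inequalities.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{P}{arabolic} partial differential equation (PDE) systems model heat transfer, diffusion and chemical reaction. All but finitely many of their modes decay quickly, so a controller is often designed for a finite-dimensional Galerkin model and then justified by singular perturbation arguments \cite{CD,Khalil}. When the nonlinearity is unknown, it can be replaced in that model by a neural network (NN). Wu and Li \cite{WL} analyzed such a model with a Lur'e-type Lyapunov function.

Event-triggered control saves communication by transmitting a measurement only when it has changed enough \cite{Tabuada}. With output feedback, however, the transmission instants may accumulate. Selivanov and Fridman \cite{SF} excluded this Zeno behavior by a waiting time, and viewed the loop as switching between periodic sampling and continuous triggering. Their proof for linear plants alternates between a quadratic function and the functional of Fridman \cite{Fridman}, whose positivity is a separate matrix inequality. Looped functionals \cite{Seuret,BS} remove the positivity requirement. They give a decrease at the sampling instants, which is then supplemented by a bound between those instants. Event-triggered control of infinite-dimensional plants is studied in \cite{SF2,KM}.

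Sun, Zhang, Wu and Zhang \cite{SZWZ} combined the switching trigger with the Galerkin/NN model. Their main result asserts that five matrix inequalities make the slow system semi-globally uniformly ultimately bounded (SGUUB) \cite[Thm.~1]{SZWZ}. If the other modes are fast enough, the PDE system is asserted to be SGUUB and to have $H_\infty$ performance \cite[Thm.~5]{SZWZ}. The proof uses a four-term functional and Jensen's inequality. It is repeated for each switching mode and each objective, and it reaches the PDE through two further $7\times7$ matrices.

These two theorems cannot be proved as printed, because their hypotheses hold for an unstable system. We prove their conclusions under corrected hypotheses. The contributions are the following.
\begin{itemize}
\item Two corrections are identified. One term must be moved to another block, and the block $P_{21}$ of the Lyapunov matrix must be restricted; we assume $P_{21}=P_{21}^T\le0$. Either correction alone leaves a false statement. The positivity inequality of \cite{SZWZ} can be dropped.
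\item For the slow system, within the region where the NN error bound holds, all three objectives follow from one estimate that covers both modes. The estimate may end at any time, so no intersample bound is needed. No functional has to be kept positive or matched at the switches.
\item Under the coupling bounds used in \cite{SZWZ}, sufficiently fast modes are absorbed by one scalar inequality, with no loss in the attenuation level.
\end{itemize}

The ingredients have precedents. Lemma~\ref{lem:avg} is an integrated form of the computations in \cite{Fridman,Seuret,BS}. Inserting a past derivative into a matrix inequality and integrating is familiar from slack-matrix methods for delay systems, such as \cite{XL}. The Lur'e function follows \cite{WL,SZWZ}, and adding the fast energy to it is standard \cite{Khalil}. The simplification lies in the way they are combined.

Section~\ref{s2} proves two elementary lemmas, and Section~\ref{s3} describes the system. Section~\ref{s4} contains the corrected theorems, Section~\ref{s5} the counterexamples, and Section~\ref{s6} the conclusion.

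\textit{Notations:} $|\cdot|$ is the Euclidean norm and $|v|_U^2=v^TUv$. The symbol $\|\cdot\|$ denotes an $L^2$, $l^2$ or operator norm. Matrix inequalities refer to definiteness.

\section{Preliminaries}\label{s2}
\begin{lemma}\label{lem:chain}
Let $\kappa,\theta,\gamma>0$, $E(t)\ge0$ and $|d(t)|\le D$. Suppose that $[0,T]$ is partitioned into finitely many intervals $[a,b]$, each satisfying $\kappa(b-a)\le1$ and
\begin{equation}\label{step}
E(b)\le\big(1-\kappa(b-a)\big)E(a)+\theta\int_a^b\big(\gamma^2|d|^2-|y|^2\big)\,dt.
\end{equation}
Then, with $E_*=\theta\gamma^2D^2/\kappa$,
\[
E(T)\le \ee^{-\kappa T}E(0)+E_*,\qquad
\int_0^T|y|^2dt\le\frac{E(0)}{\theta}+\gamma^2\int_0^T|d|^2dt.
\]
\end{lemma}
\begin{IEEEproof}
By \eqref{step}, $E(b)-E_*\le(1-\kappa(b-a))(E(a)-E_*)$. The factors are nonnegative and their product is at most $\ee^{-\kappa T}$, which gives the first bound. For the second, replace each factor in \eqref{step} by $1$ and sum.
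\end{IEEEproof}

\begin{lemma}\label{lem:avg}
Let $0<b-a\le h$ and $U\ge0$. On $[a,b]$, let the vector $x$ and the scalar $q$ be Lipschitz, with $q(a)=0$. Let the scalar $Z$ and the row vector $n$ be bounded and measurable. Suppose that, for almost every $t$ and every vector $\nu$,
\[
Z+h\big(|\dot x|_U^2+\dot q\big)\le0,\qquad Z+h\big(2n\nu-|\nu|_U^2\big)\le0.
\]
Then
\[
\int_a^b\big[Z+q+2n\,(x(t)-x(a))\big]\,dt\le0.
\]
\end{lemma}
\begin{IEEEproof}
Fix $t$. Put $\nu=\dot x(s)$ in the second inequality and integrate over $s\in[a,t]$. Add $b-t$ times the first inequality, and $h-(b-a)$ times the second with $\nu=0$. The three weights sum to $h$, so division by $h$ gives
\[
Z+2n\,(x(t)-x(a))+(b-t)\dot q+(b-t)|\dot x(t)|_U^2-\int_a^t|\dot x(s)|_U^2ds\le0.
\]
Integrate over $t\in[a,b]$. The last two terms cancel by Fubini's theorem, and $\int_a^b(b-t)\dot q\,dt=\int_a^bq\,dt$.
\end{IEEEproof}

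\section{Problem Formulation}\label{s3}
\subsection{The PDE System}
The plant of \cite{SZWZ} is
\begin{equation}\label{pde}
\partial_t\xi=\mathscr A\xi+f(\xi)+b_2(p)u(t)+b_1(p)d(t),\qquad y=\langle\bar c,\xi\rangle,\qquad \xi(\cdot,0)=\xi_0.
\end{equation}
Here $p$ ranges over a compact interval, and $\mathscr A\xi=z_1\partial_p\xi+\partial_p(z_2\partial_p\xi)$ has continuous positive coefficients and separated homogeneous boundary conditions. The functions $b_1,b_2,\bar c$ are square integrable, and $f$ is locally Lipschitz with $f(0)=0$. The inner product carries the weight $\exp\int z_1/z_2$. This makes $\mathscr A$ self-adjoint and gives a norm equivalent to the usual one. Solutions are understood in the mild sense.

\begin{assumption}\label{a1}
The disturbance is measurable and $|d(t)|\le D$.
\end{assumption}

We consider the three objectives of \cite{SZWZ}.
\begin{itemize}
\item SGUUB: solutions from any bounded set are uniformly bounded, and after a common time they stay in a ball independent of that set.
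\item Exponential stability when $d\equiv0$.
\item $H_\infty$ performance of level $\gamma$: from the zero initial state, $\int_0^T|y|^2dt\le\gamma^2\int_0^T|d|^2dt$.
\end{itemize}

\subsection{Slow and Fast Modes}
Let $\phi_j$ be an orthonormal eigenbasis of $\mathscr A$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $\xi_j=\langle\phi_j,\xi\rangle$.

\begin{assumption}\label{a2}
The number $m$ of slow modes satisfies $\lambda:=-\lambda_{m+1}>0$.
\end{assumption}

The small parameter of \cite{SZWZ} is $\varepsilon=|\lambda_L|/\lambda$, where $\lambda_L$ is the largest nonzero eigenvalue. With $x=(\xi_1,\dots,\xi_m)^T$ and $\eta=(\xi_j)_{j>m}$, system \eqref{pde} becomes
\begin{equation}\label{modal}
\begin{aligned}
\dot x&=Ax+f_s(x,0)+Bu+B_1d+\rho, & \rho&=f_s(x,\eta)-f_s(x,0),\\
\dot\xi_j&=\lambda_j\xi_j+g_j\quad(j>m), & g&=f_f(x,\eta)+B_{2,f}u+B_{1,f}d,\\
y&=Cx+C_f\eta.
\end{aligned}
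\end{equation}
Here $A=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. The pairs $(f_s,f_f)$, $(B,B_{2,f})$, $(B_1,B_{1,f})$ and $(C,C_f)$ collect the slow and fast coefficients of $f(\xi)$, $b_2$, $b_1$ and $\bar c$. The \emph{slow system} is the first equation with $\rho=0$ and output $y_s=Cx$.

For the PDE system we use, as does the appendix of \cite{SZWZ}, the coupling bounds
\begin{equation}\label{couple}
|\rho|\le k_f\|\eta\|,\qquad \|f_f(x,\eta)\|\le k_f(|x|+\|\eta\|).
\end{equation}
By Bessel's inequality, they hold whenever $\xi$ and its slow projection take values in an interval around $0$ on which $f$ has Lipschitz constant $k_f$.

\subsection{The NN Model}
Given weights $\bW,\bV$ and activations $\bmu(\varsigma)=(\mu_i(\varsigma_i))_i$, write
\[
f_s(x,0)=\bW\bmu(\bV x)+w(x).
\]

\begin{assumption}\label{a3}
Each $\mu_i$ is differentiable, $\mu_i(0)=0$, and $(G_{\min})_{ii}\le\mu_i'\le(G_{\max})_{ii}$ for diagonal matrices $G_{\min},G_{\max}$. Moreover, $|w(x)|\le\delta|x|$ on a set $\mathcal D\subseteq\mathbb R^m$, which may be the whole space.
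\end{assumption}

Assumptions \ref{a1}--\ref{a3} are in force from now on. The proofs in \cite{SZWZ} apply the error bound and \eqref{couple} along the entire solution. We state these requirements explicitly, and also give conditions on the data that ensure them.

\section{Switching Event-Triggered Control Analysis}\label{s4}
\subsection{Stability of the Slow System}
Fix a gain $K$, a waiting time $h>0$, a threshold $\epsilon\ge0$ and a matrix $\Lambda>0$. The controller of \cite{SZWZ} is $u(t)=-Ky_s(t_k)$ on $[t_k,t_{k+1})$, where $t_0=0$ and
\begin{equation}\label{trigger}
t_{k+1}=\min\big\{t\ge t_k+h:\ |y_s(t)-y_s(t_k)|_\Lambda^2\ge\epsilon|y_s(t)|_\Lambda^2\big\},
\end{equation}
with $\min\emptyset=\infty$. Put $F=BKC$ and $G=G_{\max}-G_{\min}$.

The criterion involves scalars $\alpha\ge0$ and $\beta_1>0$, positive diagonal matrices $L$ and $\Omega$, and $m\times m$ matrices $P_{11}>0$, $U>0$, $P_{21}$, $N$, $Q_1$, $Q_2$, $M_1$, $M_2$, $M_3$. We write its matrices as quadratic forms in independent variables $\zeta=(x,v,z,e,\mu,w)$ and $\nu$. For $\chi\in\{0,1\}$, set
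\begin{align*}
\ell&=x^TP_{11}+v^TN,\qquad M=x^TM_1+v^TM_2+z^TM_3,\\
q&=x^TQ_1x+2x^T(Q_2-Q_1)z+z^T(Q_1-2Q_2)z,\\
q'&=v^T(Q_1+Q_1^T)x+2v^T(Q_2-Q_1)z,\\
\Pi&=2\big(x^TP_{11}+z^TP_{21}+\mu^T\Omega G\bV\big)v,\\
\sigma&=\beta_1\big(\delta^2|x|^2-|w|^2\big)+(\mu-G_{\min}\bV x)^TL(G_{\max}\bV x-\mu)+\epsilon|Cx|_\Lambda^2-|e|_\Lambda^2,\\
r_\chi&=(A-F)x-(1-\chi)BKe+\bW\mu+w-v,\\
Z_\chi&=\Pi+\sigma+2\ell r_\chi+2M(x-z)-q.
\end{align*}
The forms of the criterion are built from
\begin{equation}\label{forms}
\begin{aligned}
X_\chi(\zeta)&=Z_\chi+h\big(|v|_U^2+q'\big),\\
Y_\chi(\zeta,\nu)&=Z_\chi+h\big(2(\chi\ell F-M)\nu-\ee^{-2\alpha h}|\nu|_U^2\big),\\
H(\zeta)&=|x^TP_{11}B_1|^2+|v^TNB_1|^2.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm1}
Suppose that
\begin{equation}\label{P}
P_{21}=P_{21}^T\le0,
\end{equation}
and that
\begin{equation}\label{S}
X_\chi+H\ \text{ and }\ Y_\chi+H\ \text{ are negative definite for }\chi=0,1.
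\end{equation}
Then there are $c_1,c_2,c_3,\kappa>0$ such that the slow closed loop satisfies
\begin{equation}\label{iss}
c_1|x(T)|^2\le c_2\ee^{-\kappa T}|x(0)|^2+c_3D^2
\end{equation}
whenever $x([0,T])\subset\mathcal D$. This inclusion holds for all $T$ if $\mathcal D$ contains the ball $|x|\le r$ and $c_2|x(0)|^2+c_3D^2<c_1r^2$. In particular, if $\mathcal D=\mathbb R^m$, the loop is SGUUB, and it is globally exponentially stable for $d\equiv0$.
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: The margin.} Put $R^2=|x|^2+|v|^2+|z|^2+|d|^2$. By \eqref{S}, there is $c_1>0$ such that each $\Psi\in\{X_0,X_1,Y_0,Y_1\}$ satisfies $\Psi+H\le-2c_1|\zeta|^2$. Also $2\ell B_1d\le H+2|d|^2$. Choose $\theta,\gamma>0$ with $\theta\|C\|^2\le c_1$ and $\theta\gamma^2=2+c_1$. Then, for all values of the variables,
\begin{equation}\label{margin}
\Psi+2\ell B_1d\le\psi:=\theta\big(\gamma^2|d|^2-|Cx|^2\big)-c_1R^2.
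\end{equation}
Condition \eqref{S} is used only through \eqref{margin}.

\emph{Step 2: A function of the state.} Define
\[
V(x)=x^T(P_{11}+P_{21})x+2\sum_i\Omega_{ii}G_{ii}\int_0^{(\bV x)_i}\mu_i(s)\,ds.
\]
The slope bounds give $|V(x)|\le c_2|x|^2$ for some $c_2>0$. We claim that $V(x)\ge c_1|x|^2$.

To see this, follow the globally Lipschitz equation $\dot x=(A-F)x+\bW\bmu(\bV x)$ from an arbitrary point. In \eqref{margin} take $\Psi=Y_0$, $z=x$ and $\mu=\bmu(\bV x)$, and set $e,w,\nu,d$ to zero. Then $q=0$ and $\sigma\ge0$, so for every $v$,
\[
\Pi+2\ell(\dot x-v)\le-c_1\big(|x|^2+|v|^2\big).
\]
The choice $v=0$ gives $\frac{d}{dt}x^TP_{11}x\le-c_1|x|^2$, hence $x\to0$. The choice $v=\dot x$ gives $\dot V\le-c_1(|x|^2+|\dot x|^2)\le c_1\frac{d}{dt}|x|^2$. Thus $V-c_1|x|^2$ is nonincreasing and tends to zero, which proves the claim.

\emph{Step 3: One interval.} Return to the closed loop, keeping the term $\rho$ of \eqref{modal} for later use. Call $[a,b]$, with $0<b-a\le h$, a \emph{cell} of mode $\chi=1$ if $a=t_k$, and a cell of mode $\chi=0$ if $[a,b]\subset[t_k+h,t_{k+1}]$. Since $t_{k+1}-t_k\ge h$, every $[0,T]$ splits into finitely many cells.

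On a cell where $x(t)\in\mathcal D$, substitute
\[
v=\dot x,\quad z=x(a),\quad e=(1-\chi)C(x(t_k)-x),\quad \mu=\bmu(\bV x),\quad w=w(x).
\]
Then $q$ vanishes at $t=a$ and $\dot q=q'$. Assumption~\ref{a3} and \eqref{trigger} give $\sigma\ge0$. The closed-loop equation reads
\[
r_\chi+\chi F(x-z)+B_1d+\rho=0.
\]
By \eqref{margin} and $\ee^{-2\alpha h}\le1$, Lemma~\ref{lem:avg} applies with $Z=Z_\chi+2\ell B_1d-\psi$ and $n=\chi\ell F-M$. In its conclusion $q$ and $M$ cancel, leaving
\[
\int_a^b(\Pi+\sigma-2\ell\rho-\psi)\,dt\le0.
\]
By \eqref{P},
\[
\int_a^b\Pi\,dt=V(x(b))-V(z)-(x(b)-z)^TP_{21}(x(b)-z)\ge V(x(b))-V(z).
\]
Let $\kappa=\min\{c_1/(2c_2),\,1/(2h)\}$, so that $\frac{c_1}{2}R^2\ge\frac{c_1}{2}|z|^2\ge\kappa V(z)$. Combining these facts gives
\begin{equation}\label{key}
V(x(b))\le\big(1-\kappa(b-a)\big)V(x(a))+\int_a^b\Big[\theta\big(\gamma^2|d|^2-|Cx|^2\big)-\frac{c_1}{2}R^2+2\ell\rho\Big]dt.
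\end{equation}

For the slow system $\rho=0$. Lemma~\ref{lem:chain}, with $E=V(x)$ and output $Cx$, yields \eqref{iss} with $c_3=\theta\gamma^2/\kappa$. Under the stated condition on the data, \eqref{iss} excludes a first time at which $|x|=r$. The solution is then global and stays in $\mathcal D$.
\end{IEEEproof}

\begin{remark}\label{rem:print}
The forms $X_1+H$, $Y_1+H$, $X_0+H$, $Y_0+H$ are those of the matrices $\boldsymbol\Phi_1,\dots,\boldsymbol\Phi_4$ in \cite[Thm.~1]{SZWZ}, with one exception. The blocks $(1,7)$ and $(2,7)$ of $\boldsymbol\Phi_2$ are
\[
\begin{array}{lll}
\text{as printed:}& h(P_{11}+N)F-hM_1, & -hM_2;\\
\text{in \eqref{forms}:}& hP_{11}F-hM_1, & hNF-hM_2.
\end{array}
\]
(Where \cite{SZWZ} writes $P$ inside an $m\times m$ block, we read $P_{11}$.) The second line is what the identity \cite[Eq.~(32)]{SZWZ} produces, because $N$ multiplies $\dot x$ there. We write $Y_\chi^{\rm pr}$ for the printed form, in which $\ell F$ is replaced by $x^T(P_{11}+N)F$.
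\end{remark}

\begin{remark}\label{rem:P}
Condition \eqref{P} is the second correction. The functional of \cite{SZWZ} contains the quadratic form of a matrix $P=(P_{ij})>0$ in $(x,z)$. This term jumps when $z$ is reset to $x$, and the proof there does not account for the jump. The jump is nonpositive for all $x,z$ exactly when $P_{21}=-P_{22}$. Condition \eqref{P} covers that case and also $P_{21}=0$. We use neither $P_{22}$ nor the fifth inequality $\tilde\Xi>0$ of \cite{SZWZ}, which says that the form of $P$ plus $hq$ is positive definite.
\end{remark}

\subsection{$H_\infty$ Performance of the Slow System}
For a prescribed level $\gamma>0$, let $H_\gamma=|Cx|^2+2\ell B_1d-\gamma^2|d|^2$, with $d$ as an additional variable. The performance inequalities of \cite[Thm.~3]{SZWZ}, corrected as in Remark~\ref{rem:print}, say that
\begin{equation}\label{Hinf}
X_\chi+H_\gamma\ \text{ and }\ Y_\chi+H_\gamma\ \text{ are negative definite for }\chi=0,1.
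\end{equation}

\begin{theorem}\label{thm2}
Under \eqref{P} and \eqref{Hinf}, the conclusions of Theorem~\ref{thm1} hold. Moreover, if $x(0)=0$ and $x([0,T])\subset\mathcal D$, then
\[
\int_0^T|y_s|^2dt\le\gamma^2\int_0^T|d|^2dt.
\]
Under \eqref{P} and \eqref{S}, this inequality holds with the finite $\gamma$ chosen in Step~1.
\end{theorem}
\begin{IEEEproof}
Condition \eqref{Hinf} gives \eqref{margin} with $\theta=1$ and some $c_1>0$. In either case, therefore, Steps 2 and 3 apply. Use both conclusions of Lemma~\ref{lem:chain}.
\end{IEEEproof}

\subsection{Stability and $H_\infty$ Performance of the PDE System}
As in the closed loop of \cite[Sec.~IV-C]{SZWZ}, the controller and the trigger use $y_s$, while performance is measured with the full output $y$.

\begin{theorem}\label{thm3}
Assume \eqref{P} and either \eqref{S} or \eqref{Hinf}, and let $c_1,c_2,c_3,\kappa,\gamma$ be the corresponding constants above. For each $k_f$ there is $\lambda^*>0$, independent of the fast eigenvalues, with the following property. Suppose that $\lambda\ge\lambda^*$, that is, $\varepsilon\le\varepsilon^*:=|\lambda_L|/\lambda^*$. Then every closed-loop solution of \eqref{pde} that satisfies $x\in\mathcal D$ and \eqref{couple} on $[0,T]$ obeys
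\begin{equation}\label{pdeiss}
c_1|x(T)|^2+\|\eta(T)\|^2\le \ee^{-\kappa T}\big(c_2|x(0)|^2+\|\eta(0)\|^2\big)+c_3D^2,
\end{equation}
and, if $\xi_0=0$,
\begin{equation}\label{pdegain}
\int_0^T|y|^2dt\le\gamma^2\int_0^T|d|^2dt.
\end{equation}
If in addition $\mathcal D=\mathbb R^m$ and $f$ has global Lipschitz constant $k_f$, the PDE system is SGUUB, has $H_\infty$ performance of level $\gamma$, and is globally exponentially stable for $d\equiv0$.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{appA}.
\end{IEEEproof}

For a nonlinearity that is only locally Lipschitz, small data ensure the requirements on the solution. Write $\|\xi\|_1^2=\sum_j(1+|\lambda_j|)\xi_j^2$.

\begin{corollary}\label{cor}
Assume \eqref{P} and either \eqref{S} or \eqref{Hinf}. Let $\mathcal D$ be a neighborhood of $0$, let $f$ have Lipschitz constant $k_f$ on $[-r,r]$ for some $r>0$, and let $\lambda\ge\lambda^*$. If $\|\xi_0\|_1+D$ is sufficiently small, the solution is global and the estimates of Theorem~\ref{thm3} hold for all $T$.
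\end{corollary}
\begin{IEEEproof}
The proof is given in Appendix~\ref{appB}.
\end{IEEEproof}

\section{Examples}\label{s5}
Two exact computations show that neither correction can be omitted. Both use
\[
m=1,\quad A=0,\quad B=C=1,\quad K=20,\quad B_1=0,\quad f=0,\quad \bW=\bV=0,
\]
so that $\dot x=-20x(t_k)$. Let $h>1/10$, $\epsilon\le1$ and $x(0)\ne0$. The state changes sign during each waiting interval, so \eqref{trigger} fires at $t_k+h$. Hence
\begin{equation}\label{diverge}
x(kh)=(1-20h)^kx(0),
\end{equation}
which is unbounded.

It suffices to verify feasibility at $h=1/10$ and $\alpha=\epsilon=\delta=0$. Indeed, strict inequalities persist when these four parameters are increased slightly.

At these values we may also restrict the forms to $e=\mu=w=0$. The parameters $\Lambda,L,\beta_1$ enter only through $-\Lambda e^2-|\mu|_L^2-\beta_1w^2$ and can be taken large. Likewise, $P>0$ and $\tilde\Xi>0$ hold for large $P_{22}$, since $P_{11}$ and $Q_1$ are positive below. What remains is \eqref{forms} with $F=20$, $H=0$ and
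\[
Z_\chi=-40P_{11}x^2-40Nxv-2Nv^2+2P_{21}zv+2M(x-z)-q.
\]
All matrices below are written in the coordinates $(x,\ v/20,\ x-z,\ \nu/10)$.

\begin{example}[The printed inequalities, with $P_{21}=0$]\label{ex1}
Take
\[
P_{11}=10,\quad P_{21}=0,\quad N=1,\quad U=15,\quad Q_1=200,\quad Q_2=100,
\]
and $(M_1,M_2,M_3)=(-100,-10,100)$. The matrices of $-X_\chi/100$ and $-Y_\chi^{\rm pr}/100$ are
\[
\begin{bmatrix}4&2&1\\2&2&0\\1&0&2\end{bmatrix},\qquad
\begin{bmatrix}4&4&1&-\frac{11}{5}\chi\\4&8&2&-2\\1&2&2&-1\\-\frac{11}{5}\chi&-2&-1&\frac32\end{bmatrix}.
\]
The leading principal minors of the first are $4,4,6$. Those of the second are $4,16,24$, followed by $8$ for $\chi=0$ and by $68/25$ for $\chi=1$. All are positive. In view of \eqref{diverge}, \cite[Thm.~1]{SZWZ} is false as printed, even when \eqref{P} is added.
\end{example}

\begin{example}[The corrected inequalities, without \eqref{P}]\label{ex2}
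Take
\[
P_{11}=40,\quad P_{21}=180,\quad N=9,\quad U=160,\quad Q_1=1200,\quad Q_2=0,
\]
and $(M_1,M_2,M_3)=(-1200,60,1200)$. The matrices of $-X_\chi/400$ and $-Y_\chi/400$ are
\[
\begin{bmatrix}4&0&0\\0&2&0\\0&0&9\end{bmatrix},\qquad
\begin{bmatrix}4&0&0&-2\chi\\0&18&6&3-9\chi\\0&6&9&-3\\-2\chi&3-9\chi&-3&4\end{bmatrix}.
\]
The leading principal minors of the second are $4,72,504$, followed by $612$ for $\chi=0$ and by $432$ for $\chi=1$. Thus \eqref{S}, $P>0$ and $\tilde\Xi>0$ together do not imply boundedness.
\end{example}

\begin{remark}
Both examples extend to the PDE. With $f=0$, $b_1=0$ and $b_2=\bar c=\phi_1$, the first mode obeys $\dot x=\lambda_1x-20x(t_k)$, independently of the others. For a fixed $h$ slightly above $1/10$, feasibility and divergence persist when $|\lambda_1|$ is small. Hence \cite[Thm.~5]{SZWZ} also fails as printed, however fast the other modes are.
\end{remark}

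\section{Conclusion}\label{s6}
The criterion of \cite{SZWZ} is false as printed, and it becomes valid after one term is relocated and \eqref{P} is imposed. Within the range of the model bounds, its conclusions for the slow system all follow from the single estimate \eqref{key}. When the remaining modes are fast enough, the same estimate gives the conclusions for the PDE system. The synthesis algorithms of \cite{SZWZ} are based on the printed inequalities and have not been examined here. Gains obtained from them should be checked against \eqref{P} and \eqref{S}.

\appendices
\section{Proof of Theorem \ref{thm3}}\label{appA}
\begin{IEEEproof}
Work on a cell $[a,b]\subset[0,T]$. In mode $1$ we have $u=-KCz$. In mode $0$ we have $u=-K(Cx+e)$ with $|e|_\Lambda^2\le\epsilon|Cx|_\Lambda^2$. So $|u|$, like $|\ell|$, is at most a constant times $R$. By \eqref{couple} and $y=Cx+C_f\eta$, there is a constant $k_0$ such that
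\begin{equation}\label{young}
2\ell\rho+\theta\big(|y|^2-|Cx|^2\big)+2\|\eta\|\,\|g\|\le k_0\|\eta\|\big(R+\|\eta\|\big)\le\frac{c_1}{2}R^2+\Big(k_0+\frac{k_0^2}{2c_1}\Big)\|\eta\|^2.
\end{equation}
It depends only on the data of the matrix inequalities, on $k_f$, and on the norms of $b_1,b_2,\bar c$. Set
\[
\lambda^*=\kappa+k_0+\frac{k_0^2}{2c_1}.
\]

The weight $\omega(t)=1-\kappa(b-t)$ lies in $[\frac12,1]$. For $j>m$ it follows that
\[
\frac{d}{dt}\big(\omega\xi_j^2\big)\le(\kappa-\lambda)\xi_j^2+2|\xi_jg_j|.
\]
Integrating and then summing over $j$ gives
\[
\|\eta(b)\|^2\le\big(1-\kappa(b-a)\big)\|\eta(a)\|^2+\int_a^b\big[(\kappa-\lambda)\|\eta\|^2+2\|\eta\|\,\|g\|\big]dt.
\]
Add this to \eqref{key} and apply \eqref{young}. For $\lambda\ge\lambda^*$, the result is \eqref{step} with $E=V(x)+\|\eta\|^2$. Lemma~\ref{lem:chain} gives \eqref{pdeiss} and \eqref{pdegain}.

If $f$ is globally Lipschitz, \eqref{couple} holds everywhere, and Picard iteration gives a unique mild solution on each holding interval. These intervals have length at least $h$, so the solution is global. The last assertion follows.
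\end{IEEEproof}

\section{Proof of Corollary \ref{cor}}\label{appB}
\begin{IEEEproof}
Replace $f$ by the continuous function that agrees with it on $[-r,r]$ and is constant on each side of that interval. The modified system has a global solution, and it satisfies \eqref{couple}.

The norm $\|\cdot\|_1$ is the form norm of the regular Sturm--Liouville operator $\mathscr A$. It is equivalent to the $H^1$ norm on the form domain, and so controls the supremum norm. Choose $r_1>0$ such that $\|\xi\|_1\le r_1$ forces $x\in\mathcal D$, and forces $\xi$ and its slow projection to take values in $[-r,r]$. On that set the modification changes neither the equation nor $w(x)$.

For $j>m$, Young's inequality gives
\[
\frac{d}{dt}\big(|\lambda_j|\xi_j^2\big)\le-\lambda|\lambda_j|\xi_j^2+g_j^2.
\]
Thus $\sup_{[0,T]}|\lambda_j|\xi_j^2\le|\lambda_j|\xi_j(0)^2+\int_0^Tg_j^2dt$. The right side is summable in $j$, so $\|\xi(t)\|_1$ is continuous. The same differential inequality yields
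\[
\sum_{j>m}|\lambda_j|\xi_j(T)^2\le\|\xi_0\|_1^2+\lambda^{-1}\sup_{[0,T]}\|g\|^2.
\]

As long as $\|\xi\|_1\le r_1$ on $[0,T]$, estimate \eqref{pdeiss} bounds $\|\xi\|$, and hence $|u|$ and $\|g\|$, by a constant times $\|\xi_0\|+D$. Therefore $\|\xi(T)\|_1\le k_1(\|\xi_0\|_1+D)$, with $k_1\ge1$ independent of $T$, $\xi_0$ and $d$. If $k_1(\|\xi_0\|_1+D)<r_1$, the norm never reaches $r_1$. The solution then solves the original system for all time, and Theorem~\ref{thm3} applies on every $[0,T]$.
\end{IEEEproof}

\end{document}
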